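# Strategyproof Classification with Spot Checks: What Is an Audit Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker must choose between the constant positive and the constant negative hypothesis, using labels reported by $n$ selfish agents. The best approximation ratio of a strategyproof mechanism is known to be 3 without randomization and 2 with it. We ask what happens when the decision maker may also look up $k$ of the true labels. Deterministic mechanisms gain nothing in the worst case. For randomized mechanisms the optimal ratio is $1+\Theta(\sqrt{\min\{n,k\}}/k)$, and we determine the rate for every division of the data among the agents. If honesty need only be a best response to honesty, the ratio is $1+\Theta(1/k)$. Thus two incentive requirements that coincide without audits can differ quadratically in the number of audits they need. We also find the exact ratio for two agents, and carry our mechanism over to learning from samples.

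## Introduction

Meir, Procaccia and Rosenschein (2008) studied a binary decision based on labeled points that belong to selfish agents. Each agent wants the decision to agree with most of its own labels, and may misreport them. In that model a lie is never discovered, so a strategyproof mechanism can essentially use only the side that each agent takes. This costs a factor of 2 in the number of mislabeled points.

Labels, however, are facts, and a few of them can usually be checked. We wish to know how much of the factor of 2 is recovered by $k$ checks.

### Motivating Examples

One example of Meir et al. concerns national banks that report indicators to a common central bank. They remark in passing that such banks may fear being found out, but do not model this. Suppose that the central bank can recompute a hundred indicators out of many thousands. It could ignore the reports and follow a random sample, with error of order $1/\sqrt k$. Alternatively, it could use the sample to police the reports, hoping for error of order $1/k$.

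The difficulty with policing is that the only available penalty is the decision itself. Suppose that a bank caught exaggerating the case for a policy is punished by rejecting the policy. A bank that *opposes* the policy will then pose as a supporter and make sure it is caught. A few audits cannot tell a mild supporter from a mild opponent, so the mechanism does not know which way to punish.

### Overview of Models and Results

We add one feature to the model of Meir et al.: after reading the reports, the mechanism may adaptively audit at most $k$ points. There are no payments. The optimal ratios for $n\ge2$ agents, in the worst case over datasets, are as follows.

| Requirement | No audits | $k$ audits |
|---|---|---|
| Strategyproof, deterministic | 3 | 3 |
| Strategyproof, randomized | 2 | $1+\Theta(\sqrt{\min\{n,k\}}/k)$ |
| The same, for $n=2$ and $k\ge2$ | 2 | $1+\frac1k(1-\frac1k)^{k-1}$ |
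| Ex post truthful, randomized | 2 | $1+\Theta(1/k)$ |

The second row is our main result. It says that $\Theta(\min\{\sqrt n/\epsilon,\,1/\epsilon^2\})$ audits are necessary and sufficient for ratio $1+\epsilon$. In particular, with at least as many equal agents as audits, the reports do not improve on the rate of plain sampling. Our bounds match for every vector $w$ of agent weights. For large $k$ the rate is $\|w\|_{2/3}/k$, where $\|w\|_{2/3}=(\sum_i w_i^{2/3})^{3/2}$.

The upper bound rests on a way of turning a report and $t$ audits into a random *score*. An honest agent's score estimates its average label without bias and with error $O(1/t)$. Every lie moves the distribution of the score toward that of an indifferent agent, whichever side the liar is really on.

### Related Work

Meir, Procaccia and Rosenschein (2012) treat richer concept classes. Balkanski and Zhu (2024) improve on the factor 2 for two labelings when given correct advice, at the price of a worse ratio when the advice is wrong. Neither model has audits.

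It is known that a claimed count can be certified with $O(1/\epsilon)$ inspections, although estimating it takes order $1/\epsilon^2$ (Rothblum, Vadhan and Wigderson 2013; Gouleakis, Tzamos and Zampetakis 2018). Azar et al. (2026) add payments that make a single seller truthful, and obtain an essentially optimal number of inspections. Glazer and Rubinstein (2004) and Carroll and Egorov (2019) check one coordinate of a single speaker's claim, without payments. Meir, Wagner and Ben-Porat (2026) trade audits against bias in self-reported grades. In these incentive models it is known which way each party wants to push. Here it is not, and our main lower bound exploits exactly this.

Closest to our work are two papers on collective decisions. Fotakis, Tzamos and Zampetakis (2016) achieve additive error $\epsilon$ per agent by verifying, for two outcomes, $O(1/\epsilon)$ agents in expectation, independently of $n$. One verification there reveals whether an agent lied at all, which here could require reading its entire dataset. They also count verifications only on truthful inputs. Erlanson and Kleiner (2020) find the optimal Bayesian mechanism for a binary decision with costly verification of types, including a variant with imperfect verification. Their mechanism depends on a prior, and they do not study worst-case ratios under a budget.

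Several of our tools are borrowed. We use the Laplace density for the same reason as Dwork et al. (2006). Truthfulness in the sense of stochastic dominance of scores appears in peer prediction (Zhang et al. 2025). The power rule in our two-agent mechanism is akin to the Power mechanism of Fotakis et al. The second-moment step of our lower bound is in the spirit of O'Donnell and Servedio (2007).

## A Simple Setting

Agent $i\in\{1,\dots,n\}$, where $n\ge2$, controls $m_i$ public points with private labels $y_i\in\{+1,-1\}^{m_i}$. Let $m=\sum_i m_i$ and $w_i=m_i/m$, and order the agents so that $w_1\ge\dots\ge w_n$. Let $\mu_i$ be the average label of agent $i$, and let $\delta=\sum_i w_i\mu_i$.

The two concepts are $c_+$ and $c_-$. The subjective risk of $c_\pm$ for agent $i$ is $(1\mp\mu_i)/2$. We call the agent *positive*, *negative* or *balanced* according to the sign of $\mu_i$. The global risk of $c_\pm$ is $(1\mp\delta)/2$, and the optimal risk is $r^*=(1-|\delta|)/2$. A random decision with expected global risk $R$ therefore has *excess risk*

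$$R-r^*=|\delta|\cdot\Pr[\text{the decision has the wrong sign}].\tag{1}$$

A *$k$-audit mechanism* receives reported labels $\hat y$, adaptively reads at most $k$ entries of $y$, and returns a concept. The budget holds whether or not the agents lie. We write $F(\hat y,y)$ for the probability of returning $c_+$, and $\hat\mu_i$ for the average of $\hat y_i$. The mechanism is an *$\alpha$-approximation* if $R\le\alpha r^*$ whenever $\hat y=y$.

**Definition 1.** A mechanism is *strategyproof* (SP) if for all $y$, $\hat y$ and $i$,

$$\mu_i\cdot\big(F((y_i,\hat y_{-i}),y)-F(\hat y,y)\big)\ge0.$$

It is *ex post truthful* if this holds whenever $\hat y_{-i}=y_{-i}$. It is *group SP* if, whatever the outsiders report, any joint lie that strictly helps one member of a coalition strictly hurts another.

**Remark 2.** Without audits $F$ depends only on $\hat y$, so the first two notions coincide. With audits, only strategyproofness assures an agent that honesty is best even when others lie.

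We denote by $\alpha(w,k)$ the infimum ratio of SP $k$-audit mechanisms on the datasets, of all sizes, with weight vector $w$. We define $\alpha_{\rm ep}(w,k)$ likewise for ex post truthful mechanisms. Throughout, $k\ge1$ and all implicit constants are absolute.

### Deterministic Mechanisms

Meir et al. (2008, Theorem 5) give a deterministic SP 3-approximation with no audits. Their matching lower bound survives any fixed budget.

**Theorem 3.** *For every $k$ and $\epsilon>0$, no deterministic SP $k$-audit mechanism is a $(3-\epsilon)$-approximation.*

*Proof.* Give two agents $2s+1$ points each, where $s\ge k$, and give any other agent one point. Let agent 1 be all positive and agent 2 all negative. Without loss of generality the outcome is $c_+$.

Now make $s$ unaudited points of agent 1 negative. The agent is still positive, and its old report still yields $c_+$, so its truthful report must yield $c_+$ too. The ratio on this dataset tends to 3 as $s\to\infty$. □

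### Randomized Mechanisms

The answer is expressed through a division of the audits among the agents. Let $\varphi(x)=\min\{x,x^{2/3}\}$. Define $\tau>0$ and $\sigma$ by

$$\sum_i\varphi(w_i/\tau)=k,\qquad \sigma(w,k)=\tau\sqrt k .$$

We call $\varphi_i=\varphi(w_i/\tau)$ the *share* of agent $i$. The agent is *heavy* if $\varphi_i\ge1$, and then $w_i=\tau\varphi_i^{3/2}$. Otherwise it is *light*, and $w_i=\tau\varphi_i$. We have

$$\frac1k\le\sigma(w,k)\le\min\Big\{\frac1{\sqrt k},\frac{\|w\|_{2/3}}k\Big\}\le\frac{\sqrt{\min\{n,k\}}}k.\tag{2}$$

The second inequality follows from $\varphi(x)\le x$ and $\varphi(x)\le x^{2/3}$, and is tight if all agents are heavy or all are light. It gives $\tau\le1$, hence $\varphi_i\ge w_i\tau^{-2/3}$, and summing yields the first. The third follows from concavity. For equal weights the last two are both equalities.

Moreover, $\varphi(x/c)\le c^{-2/3}\varphi(x)$ for $c\ge1$. Taking $c=(k/\ell)^{3/2}$ gives

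$$\sigma(w,\ell)\le(k/\ell)\,\sigma(w,k)\qquad\text{for }\ell\le k.\tag{3}$$

**Theorem 4.** *For all $w$ and $k$,*

$$\alpha(w,k)=1+\Theta\big(\min\{\sigma(w,k),\,1-w_1\}\big).$$

*In particular, the optimal ratio for $n$ agents is $1+\Theta(\sqrt{\min\{n,k\}}/k)$, and equal weights attain this rate.*

The two directions are Theorems 5 and 8. We begin with the lower bound. The idea is that an SP mechanism must remain accurate even when balanced agents lie, and that it cannot find enough of them.

**Theorem 5.** $\alpha(w,k)\ge1+\Omega(\min\{\sigma(w,k),1-w_1\})$.

*Proof.* We may assume $k\ge4$. Indeed, for smaller $k$ we have $\alpha(w,k)\ge\alpha(w,4)$ and $\sigma(w,4)\ge\frac14\ge\frac14\sigma(w,k)$. Fix an SP $k$-audit mechanism with ratio $1+\epsilon$. Its excess risk under truthful reports is at most $\epsilon/2$.

**Lemma 6.** *If every agent with $\hat y_i\ne y_i$ is balanced, then the excess risk on $(\hat y,y)$ is at most $\epsilon/2+2(k+1)/m_n$.*

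*Proof.* By symmetry let $\delta>0$. Obtain $y'$ from $y$ by flipping one uniformly random positive label of each liar. The average label $\delta'$ of $y'$ is at least $\delta-2n/m\ge\delta-2/m_n$.

Under $y'$ all the liars are negative. Switching their reports from $y'_i$ to $\hat y_i$ one at a time, strategyproofness gives $F(\hat y,y')\ge F(y',y')$. Also $\delta'(1-F(y',y'))\le\epsilon/2$, trivially so if $\delta'\le0$. Hence

$$\delta\,(1-F(\hat y,y'))\le\epsilon/2+2/m_n.$$

The run on $(\hat y,y)$ is independent of the flips, so it audits a flipped point with probability at most $2k/m_n$. Otherwise it coincides with the run on $(\hat y,y')$. □

*The hard distribution.* The odd-numbered agents have total share at least $k/2$. The even-numbered agents have total weight at least $(1-w_1)/2$.

Make each heavy odd agent a *group*. Pack the light odd agents into groups of total share in $[1,2)$, leaving a remainder of share less than 1. If group $g$ has share $\varphi_g$ and weight $v_g$, then

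$$\varphi_g\ge1,\qquad v_g\ge\tau\varphi_g^{3/2}/2,\qquad \sum_g\varphi_g\ge k/2-1\ge k/4.$$

Let $\gamma=\min\{1/800,(1-w_1)/\sigma\}$. Choose rationals $a_g$ with $\gamma\tau\sqrt{\varphi_g/2}\le a_g\le\gamma\tau\sqrt{\varphi_g}$, and put $\nu_g=a_g/v_g\le2\gamma/\varphi_g<1$. Then

$$a_g\le\gamma\sigma,\qquad \sum_g a_g^2\ge\gamma^2\sigma^2/8,\qquad a_g^2\nu_g\le2\gamma^3\tau^2.\tag{4}$$

Choose signs $s_g$ greedily so that $|\sum_g s_ga_g|\le\max_g a_g\le1-w_1$. We fix the following reports.

- Each member of group $g$ reports labels with average $s_g\nu_g$.
- The remaining odd agents are balanced and truthful.
- The even agents are truthful and together contribute $-\frac12\sum_g s_ga_g$ to $\delta$. Their weight suffices for this.

We take $m$ large, with $m_n\ge4k$, and such that all the counts involved are integers.

The true labels are determined by independent fair bits $B_g$. If $B_g=1$, group $g$ is truthful. If $B_g=0$, then independently for each member $i$, a uniformly random set of $\nu_gm_i/2$ of the points reported as $s_g$ really has label $-s_g$. Thus every liar is balanced, and

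$$\delta=\sum_g s_ga_g\,(B_g-\tfrac12).$$

A weighted sum of independent random signs satisfies $\mathbb E\delta^4\le3(\mathbb E\delta^2)^2$. By Hölder's inequality and (4),

$$\mathbb E|\delta|\ge\sqrt{\mathbb E\delta^2/3}\ge\gamma\sigma/10.\tag{5}$$

*What the audits reveal.* Let $T$ consist of the mechanism's coins and the answers to its audits. Let $N_g$ be the number of audits in group $g$, and let $C_g$ be the event that one of them exposes a lie.

Until the group is exposed, an audit of member $i$ exposes it with conditional probability at most $(\nu_gm_i/2)/(m_i/2-k)\le2\nu_g$. Therefore $\Pr[C_g]\le2\nu_g\mathbb EN_g$.

Let $p_g=\Pr[B_g=1\mid T]$. On $C_g$ we have $p_g=0$. Off $C_g$ we have $p_g\ge\frac12$, because a truthful group passes its audits with certainty. Since $\mathbb Ep_g=\frac12$, it follows that $\mathbb E|p_g-\frac12|=\Pr[C_g]$. Hence

$$\mathbb E(p_g-\tfrac12)^2\le\tfrac12\Pr[C_g]\le\nu_g\mathbb EN_g.$$

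For fixed coins, a transcript imposes a separate condition on the labels of each group. The groups thus remain independent given $T$, and

$$\mathbb E\big(\mathbb E[\delta\mid T]^2\big)=\operatorname{Var}\delta-\mathbb E\operatorname{Var}(\delta\mid T)=\sum_g a_g^2\,\mathbb E(p_g-\tfrac12)^2\le2\gamma^3\tau^2k\le(\gamma\sigma/20)^2.$$

The decision $o\in\{\pm1\}$ is a function of $T$, so $\mathbb E[o\delta]\le\gamma\sigma/20$. By (5), the expected excess risk is $\frac12\mathbb E(|\delta|-o\delta)\ge\gamma\sigma/40$. Applying Lemma 6 and letting $m\to\infty$, we obtain $\epsilon\ge\gamma\sigma/20$. □

To match this bound we must deter lies without knowing the liar's side. We do so with the score announced in the introduction.

Fix an integer $t\ge2$ and let $\lambda=t/12$. Let $\psi_x(z)=\frac\lambda2e^{-\lambda|z-x|}$, and let $\Lambda$ have density $\psi_0$. Thus $\mathbb E|\Lambda|=12/t$ and $\mathbb E\Lambda^2=288/t^2$. Put

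$$h_x=\frac{\psi_x-\psi_0}x\quad(x\ne0),\qquad h_0(z)=\lambda\operatorname{sgn}(z)\psi_0(z).$$

The inputs of the score are a *claim* $x\in\mathbb R$ and *discrepancies* $Z_1,\dots,Z_t\in\{-2,0,2\}$. A discrepancy will be the true label minus the reported label of an audited point. Let $L_j$ be the number of indices $l\ne j$ with $Z_l\neq0$. The *score* is a random number $S$ with density

$$\psi_0+Vh_x,\qquad\text{where}\quad V=\frac1t\sum_{j=1}^t(x+Z_j)\,2^{-L_j}.\tag{6}$$

Each audit thus corrects the claim, and the corrected claim is halved for every lie found by the *other* audits.

**Lemma 7.**

*(a) The function (6) is a probability density. If all discrepancies are zero, it is the density of $x+\Lambda$.*

*(b) Suppose the $Z_j$ are i.i.d. with mean $\mu-x$. Then for every $z$, the probability $\Pr[S>z]$ lies between $\Pr[\Lambda>z]$ and $\Pr[\mu+\Lambda>z]$.*

*Proof.* (a) Since $\int h_x=0$, only nonnegativity is at issue. Let $L$ be the number of nonzero discrepancies. If $L=0$, then $V=x$ and (6) equals $\psi_x$.

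Suppose $L\ge1$ and put $A=2^L$. Then $AV=(1+L/t)x+\frac2t\sum_jZ_j$. Fix $z$ and let $Q=\psi_x(z)/\psi_0(z)$. At $z$,

$$\frac{A(\psi_0+Vh_x)}{\psi_0}\ \ge\ \Big(A-1-\frac Lt\Big)+Q-\frac{4L}t\cdot\frac{|h_x|}{\psi_0}.\tag{7}$$

As $L/t\le L/2\le(A-1)/2$, the bracket is at least $(A-1)/2$.

To bound the last term, note that $|\ln Q|\le\lambda|x|$ and $Q-1=\ln Q\int_0^1Q^u\,du$. Hence $|h_x|/\psi_0\le\lambda\int_0^1Q^u\,du$, and this also holds for $x=0$. Since $Q^u\le A^{u-1}\max\{A,Q\}$ for $u\in[0,1]$,

$$\frac{4L}t\cdot\frac{|h_x|}{\psi_0}\le\frac L3\cdot\frac{1-1/A}{L\ln2}\max\{A,Q\}\le\frac12\max\{A-1,Q\}.$$

So the right side of (7) is nonnegative.

(b) Let $\eta=\Pr[Z_j\ne0]$, so that $|\mu-x|\le2\eta$. By independence, $\mathbb EV=\mu(1-\eta/2)^{t-1}$. Define

$$H(x)=\int_z^\infty h_x=\int_0^1\psi_0(z-ux)\,du>0.$$

Then

$$\Pr[S>z]=\Pr[\Lambda>z]+\mu\,(1-\eta/2)^{t-1}H(x),$$
$$\Pr[\mu+\Lambda>z]=\Pr[\Lambda>z]+\mu\,H(\mu).$$

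Since $\ln\psi_0$ is $\lambda$-Lipschitz, $H(x)\le e^{2\lambda\eta}H(\mu)$. Therefore

$$0<(1-\eta/2)^{t-1}H(x)\le e^{-\eta(t-1)/2+\eta t/6}H(\mu)\le H(\mu),$$

where the last step uses $t\ge2$. □

**Mechanism 1** (with an integer parameter $\ell\ge1$)

1. Audit $\ell$ independent uniform points. If their average true label has absolute value at least $\frac12$, return the concept with its sign.
2. Compute $\tau$ and the shares $\varphi_i$ for the budget $\ell$.
3. For each heavy agent $i$, audit $t_i=\lfloor\varphi_i\rfloor+1$ independent uniform points of that agent. Draw a score $S_i$ from the claim $\hat\mu_i$ and these discrepancies.
4. Let $W$ be the total weight of the light agents. Audit $\lceil W/\tau\rceil$ independent uniform points from their pooled data, and let $S_0$ be the average true label (zero if $W=0$).
5. Return $c_+$ if $S=WS_0+\sum_{i\text{ heavy}}w_iS_i$ is positive, and $c_-$ otherwise.

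**Theorem 8.** *For $k\ge4$ and $\ell=\lfloor k/4\rfloor$, Mechanism 1 is a group SP $k$-audit mechanism with ratio $1+O(\sigma(w,k))$. Moreover, $\alpha(w,k)\le1+O(\min\{\sigma(w,k),1-w_1\})$ for all $k$.*

*Proof.* Since $t_i\le2\varphi_i$ and $W/\tau$ is the total light share, there are at most $3\ell+1\le k$ audits.

We next check incentives. Steps 1 and 4 ignore the reports. The scores are independent, each depends on one agent's report, and the decision is monotone in each.

Suppose a joint lie strictly helps a positive member of a coalition, so that it raises the probability of $c_+$. If no member is hurt, then all members have $\mu_i\ge0$. The discrepancies of a heavy agent $i$ are i.i.d. with mean $\mu_i-\hat\mu_i$. By Lemma 7, each heavy member's score is then stochastically dominated by its truthful score. So the probability of $c_+$ has not risen, a contradiction. The case of a negative member is symmetric.

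For the ratio, we first show that Step 1 converts an additive guarantee into a multiplicative one.

**Lemma 9.** *If a procedure has excess risk at most $\beta$, then preceding it with Step 1 gives ratio at most $1+64/\ell+8\beta$.*

*Proof.* By symmetry let $\delta\ge0$. The average in Step 1 has mean $\delta$ and variance $(1-\delta^2)/\ell\le4r^*/\ell$. We apply Chebyshev's inequality and (1).

If $\delta\ge\frac34$, an error requires an average below $\frac12$, which has probability at most $64r^*/\ell$. If $\delta<\frac34$, then Step 1 errs with probability at most $16r^*/\ell$. In this case $r^*>\frac18$, so the procedure adds at most $\beta\le8\beta r^*$. □

Under truthful reports $\mathbb ES=\delta$, and

$$\operatorname{Var}S\le\tau W+\sum_{i\text{ heavy}}\frac{288\,w_i^2}{\varphi_i^2}\le288\,\tau^2\sum_i\varphi_i=288\,\sigma(w,\ell)^2.$$

A wrong decision in Step 5 implies $|\delta|\le|S-\delta|$. Steps 2–5 thus have excess risk at most $\mathbb E|S-\delta|\le17\sigma(w,\ell)$. By Lemma 9 and (2), the ratio is at most $1+200\,\sigma(w,\ell)$. By (3), this is $1+O(\sigma(w,k))$.

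For $k\le3$, follow one random audited label. The risk is $2r^*(1-r^*)\le2r^*$, while $\sigma\ge\frac13$.

It remains to obtain the bound $1+O(1-w_1)$. If $w_1<\frac12$, it follows from $\sigma\le1$. Otherwise let agent 1 dictate, which is SP. When the dictator is wrong, $|\delta|\le1-w_1$ and $r^*\ge w_1/2\ge\frac14$. The ratio is therefore at most $1+4(1-w_1)$. □

### Ex Post Truthful Mechanisms

Lemma 6 applied strategyproofness while other agents were lying. If only a lone liar has to be deterred, one score can serve all the agents at once.

**Mechanism 2** (for $k\ge4$, with $t=\lfloor k/2\rfloor$)

1. Perform Step 1 of Mechanism 1 with $\ell=t$.
2. Audit $t$ independent uniform points of the whole dataset. If two or more agents are exposed as liars, return $c_+$. Otherwise let $i$ be the exposed agent, or any agent if there is none.
3. Draw a score $S$ from the claim $w_i\hat\mu_i$ and the $t$ discrepancies. Return the concept with the sign of $S+\sum_{j\ne i}w_j\hat\mu_j$.

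**Theorem 10.** *For all $w$ and $k$, $\ \alpha_{\rm ep}(w,k)=1+\Theta(\min\{1/k,\,1-w_1\})$.*

*Proof.* When nobody is exposed, the sum in Step 3 is distributed as $\sum_jw_j\hat\mu_j+\Lambda$, whichever $i$ is used. So if only one agent lies, we may assume that it is always the agent $i$ of Step 3. The discrepancies have mean $w_i\mu_i-w_i\hat\mu_i$, and Lemma 7 with $\mu=w_i\mu_i$ shows that the lie does not help.

Under truthful reports, Steps 2–3 have excess risk at most $\mathbb E|\Lambda|=12/t$. Lemma 9 gives ratio $1+O(1/k)$. The case $k\le3$ and the bound $1+O(1-w_1)$ are handled as in Theorem 8.

For the lower bound, let $d=\min\{1/k,1-w_1\}/16$, and take $m$ large and suitably divisible. Give every odd-numbered agent average label $8d$. The even agents have total weight at least $8d$, so we can label their points to make $\delta=d$.

We flip $dm$ positive labels, one at a time. Call an odd agent *eligible* if its labels currently sum to at least 3. An ineligible odd agent $i$ has undergone at least $4dm_i-1$ flips, so such agents own at most $(dm+n)/(4d)\le0.3m$ points. The odd agents own at least $m/2$ points. The eligible agents therefore always own at least $m/10$ positive points.

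One of these points is audited with probability at most $10k/m$ in the truthful run on the current labels $y$. Flip it to obtain $y'$. Its owner is still positive and could repeat its old report, so

$$F(y',y')\ge F(y,y')\ge F(y,y)-10k/m.$$

After all the flips $\delta=-d$, and the probability of $c_+$ has fallen by at most $10kd\le\frac58$. On the first or the last dataset, the mechanism thus errs with probability at least $\frac3{16}$. By (1), its ratio is at least $1+3d/8$. □

### Two Agents

With two agents, posing as a member of the other side can be made useless. Direct punishment then works, and gives the exact optimum. Let $f(p)=\frac12(2p)^k$ for $p\le\frac12$, and $f(p)=1-f(1-p)$ for $p>\frac12$.

**Mechanism 3**

1. Agent $i$ *declares* $c_+$ if $\hat\mu_i\ge0$, and $c_-$ otherwise. If the declarations agree, follow them.
2. Let $p$ be the fraction of all points reported positive. Select the agent that declared $c_+$ with probability $f(p)$, and the other agent otherwise.
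3. Audit $k$ independent uniform points among those the selected agent reported in favor of its declaration. Return its concept if all are confirmed, and the opposite concept otherwise.

**Theorem 11.** *For two agents and $k\ge2$, Mechanism 3 is SP with ratio $1+\frac1k(1-\frac1k)^{k-1}$. No ex post truthful $k$-audit mechanism does better, even for equal weights.*

*Proof.* The function $f$ is increasing, and $f(p)/p^k$ is nonincreasing. The latter is clear for $p\le\frac12$. For $p\ge\frac12$ it follows from $f'(p)\le k$ and $f(p)\ge p$.

Consider a positive agent; a negative one is treated symmetrically. If its rival declares $c_+$, the truth yields $c_+$. Suppose the rival declares $c_-$. Declaring $c_-$ then yields $c_-$, so consider a report that declares $c_+$ and contains $u$ false positives.

Let $\pi$ and $\pi'$ be the probabilities that the agent and its rival pass Step 3 if selected. Let $p_0$ be the value of $p$ when the agent is truthful. Then $\pi\le(1-u/(pm))^k$, so $f(p)\pi\le f(p-u/m)\le f(p_0)$. The probability of $c_+$ is

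$$1-\pi'+f(p)(\pi+\pi'-1)\le1-\pi'+f(p)\pi\pi'\le1-\pi'+f(p_0)\pi'.$$

The last expression is what the truth obtains, so the mechanism is SP.

Under truthful reports Step 1 is optimal, and Steps 2–3 err with probability $f(r^*)$. With $q=2r^*$, equation (1) gives ratio $1+(1-q)q^{k-1}$. This is largest at $q=1-1/k$.

For the lower bound, let the agents have equal weights, and let them report all positive and all negative labels, respectively. Without loss of generality, $c_+$ has probability at least $\frac12$ when these reports are true.

Now let only a uniformly random fraction $q>\frac12$ of agent 1's points be truly positive, and keep the reports. For fixed coins, the run is unchanged with probability at least $q^k-o(1)$ as $m\to\infty$. So for some such labeling, the lie obtains $c_+$ with probability at least $q^k/2-o(1)$, and the truth must do as well. Here $\delta=-(1-q)$ and $r^*=q/2$, so the ratio is at least $1+(1-q)q^{k-1}-o(1)$. Let $q$ decrease to $1-1/k$ through rationals. □

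For example, two audits lower the optimal two-agent ratio from 2 to $5/4$.

## A Learning Theoretic Setting

We now turn to the sampling model of Meir et al. (2008). Agent $i$ has a known distribution $\rho_i$ and a private labeling function $Y_i$, and all agents have equal weight. Put $\mu_i=\mathbb E_{x\sim\rho_i}Y_i(x)$ and $\delta=\frac1n\sum_i\mu_i$. Risks are defined from these quantities as before. An audit reveals $Y_i(x)$ at one point.

An agent's sample may now misrepresent its preference, and then it may wish to lie. We adopt the behavioral assumption of Meir et al.: given the samples, an agent that cannot gain by lying tells the truth. Other agents may report anything. Under this assumption their Theorem 12 gives risk $2r^*+\epsilon$. Following $O(1/\epsilon^2)$ random audited labels gives risk $r^*+\epsilon$. Scores achieve the latter with fewer audits when $n\ll1/\epsilon^2$.

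**Mechanism 4**

1. Draw $N$ independent points from each $\rho_i$, and have agent $i$ label them.
2. Audit $t$ independent uniform points of each agent's sample. Draw a score $S_i$ from its reported average and these discrepancies.
3. Return the concept with the sign of $S=\frac1n\sum_iS_i$.

**Theorem 12.** *Let $n\le1/\epsilon^2$, $N=\lceil4/\epsilon^2\rceil$ and $t=\lceil34/(\epsilon\sqrt n)\rceil$. Under the above assumption, Mechanism 4 makes at most $35\sqrt n/\epsilon$ audits and has expected risk at most $r^*+\epsilon$.*

*Proof.* The number of audits is $nt\le n+34\sqrt n/\epsilon\le35\sqrt n/\epsilon$.

Condition on the samples and the reports, and let $\bar\mu_i$ be the true average label of agent $i$'s sample. Couple each $S_i$ by quantiles with a copy $\Lambda_i$ of $\Lambda$, independently over $i$.

If $\mu_i\bar\mu_i\ge0$, then by Lemma 7 agent $i$ cannot gain by lying. It is therefore truthful, and $S_i-\Lambda_i=\bar\mu_i$. If $\mu_i\bar\mu_i<0$, then whatever it reports, Lemma 7 places $S_i-\Lambda_i$ between $0$ and $\bar\mu_i$, and hence between $\mu_i$ and $\bar\mu_i$. In both cases $|S_i-\Lambda_i-\mu_i|\le|\bar\mu_i-\mu_i|$. Consequently,

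$$R-r^*\le\mathbb E|S-\delta|\le\frac1n\sum_i\mathbb E|\bar\mu_i-\mu_i|+\mathbb E\Big|\frac1n\sum_i\Lambda_i\Big|\le\frac1{\sqrt N}+\frac{17}{t\sqrt n}\le\epsilon.\qquad\square$$

## Conclusions

We determined, up to absolute constants in the excess over 1, the best ratio achievable with $k$ audits for every division of the data. If each agent trusts the others to be honest, $\Theta(1/\epsilon)$ audits give ratio $1+\epsilon$. Making honesty a dominant strategy multiplies this number by $\Theta(\min\{\sqrt n,1/\epsilon\})$ in the worst case, because nearly indifferent agents can lie in either direction and the mechanism must withstand all of them at once.

Our constants are exact for two agents, but we made no attempt to optimize them in general. It also remains open whether a comparable score exists for three or more concepts, where an agent's preference is no longer described by a sign.
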